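\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\piref}{\pi_{\mathsf{ref}}}
\newcommand{\pical}{\pi_{\mathsf{cal}}}
\newcommand{\piHF}{\pi_{\mathsf{HF}}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Reg}{\mathsf{Regret}}

\title{A Short Regret Analysis of Online Exploration for
Reinforcement Learning with Human Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online reinforcement learning with human feedback (RLHF) alternates between
collecting pairwise preferences and updating a KL-regularized policy. Li and Yan
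(2025) proposed to compare answers drawn from two consecutive policies, and proved
a general regret bound for this scheme in the multi-armed bandit setting. We give a
short, self-contained proof of their theorem. The only probabilistic tool is
Markov's inequality on a grid. The rest is a deterministic lemma about one pair of
actions, and the two branches of the minimum in their bound come from two
substitutions into that lemma. A third substitution improves their rate
$T^{(\beta+1)/(\beta+2)}$ to $\sqrt{T}$ when the regularization parameter satisfies
$\beta\le1$, and to $T^{\beta/(\beta+1)}$ otherwise, with polynomial dependence on
the reward range.
\end{abstract}

\section{Introduction}

Reinforcement learning with human feedback (RLHF) trains a language model from
judgments about which of two answers is better \citep{christiano,ouyang}. A reward
function is fitted to the judgments. The model is then moved towards answers of
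high reward, while a KL penalty of strength $\beta$ keeps it near a reference
policy. In the online version of the problem, the learner also decides which
answers to compare.

One way to guide this decision is to bias the reward estimate towards functions
that promise a high value \citep{cen,xpo}. This gives regret of order $\sqrt{T}$
over $T$ rounds, but with a factor exponential in the reward range $r_{\max}$,
because a comparison between answers of very different quality carries little
information. For the unregularized objective, \citet{sepopo} obtained sample
complexity polynomial in $r_{\max}$ by periodically updating the comparison policy,
and \citet{benyahmed} confined the exponential factor to a lower-order term of the
regret. For the regularized objective, \citet{wang} proved polylogarithmic regret
for greedy sampling, with factors exponential in $1/\beta$.

Our subject is the work of \citet{liyan}, whose algorithm compares the current
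policy with its predecessor. Their main theorem bounds its regularized regret in
the multi-armed bandit setting. When the reference policy is not badly misaligned
with human preference, the bound is of order $T^{(\beta+1)/(\beta+2)}$ and
polynomial in $r_{\max}$. The monograph of \citet{monograph} reports the same rate,
and we know of no proof other than the original one.

This paper proves the theorem from two elementary lemmas, without using any result
of \citet{liyan}. Section~\ref{sec:proof} and Appendix~\ref{sec:lemmas} contain the
entire argument. As a by-product, the same lemmas give a faster rate for every
$\beta>0$.

\section{Model set-up}

\paragraph{Preliminaries.}
The action set $\mathcal{A}$ has $A\ge2$ elements, and the horizon is $T\ge2$. A
policy is a distribution on $\mathcal{A}$, and the reference policy $\piref$ has
full support. A reward function is a map $r:\mathcal{A}\to[0,r_{\max}]$. We write
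\[
R\coloneqq\max\{r_{\max},1\},\qquad [x]_+\coloneqq\max\{x,0\},
\]
and $f\lesssim g$ means that $f\le Cg$ for a universal constant $C$.

\paragraph{Reward modeling.}
Preferences are generated by an unknown reward function $r^\star$ through the model
of \citet{bt}: action $a$ beats action $a'$ with probability
$\sigma(r^\star(a)-r^\star(a'))$, where $\sigma(x)=1/(1+e^{-x})$. The human
preference policy is $\piHF(a)\propto\exp(r^\star(a))$. A dataset $\mathcal{D}$ of
winner--loser pairs has log-likelihood
\[
\ell(r,\mathcal{D})\coloneqq\sum_{(a_{\mathsf{w}},a_{\mathsf{l}})\in\mathcal{D}}
\log\sigma\big(r(a_{\mathsf{w}})-r(a_{\mathsf{l}})\big).
\]

\paragraph{RL fine-tuning.}
For $\beta>0$ and a calibration policy $\pical$, let
\[
J(\pi,r;\pical)\coloneqq\mathbb{E}_{a\sim\pi}[r(a)]-\mathbb{E}_{a\sim\pical}[r(a)]
-\beta\,\KL(\pi\,\|\,\piref).
\]
Whatever $\pical$ is, the maximizer over $\pi$ is the Gibbs policy
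\begin{equation}
\pi_r(a)\propto\piref(a)\exp(r(a)/\beta).\label{eq:gibbs}
\end{equation}
We put $J^\star(r;\pical)\coloneqq J(\pi_r,r;\pical)$ and
$\pi^\star\coloneqq\pi_{r^\star}$.

\paragraph{Online RLHF.}
The regret of a sequence of policies $\pi^{(1)},\dots,\pi^{(T)}$ is
\[
\mathcal{R}(T)\coloneqq\sum_{t=1}^T\Reg_t,\qquad
\Reg_t\coloneqq J^\star(r^\star;\pical)-J(\pi^{(t)},r^\star;\pical).
\]
The calibration term cancels in $\Reg_t$, so we may use a different $\pical$ in
each round.

\section{RLHF with online exploration}

\subsection{The algorithm and its existing analysis}\label{sec:alg}

The algorithm of \citet{liyan} takes parameters $\alpha_t>0$ and two initial
policies. The policy $\pi^{(0)}$ is arbitrary, and $\pi^{(1)}=\pi_{r^{(1)}}$ for
some reward function $r^{(1)}$, for example $\pi^{(1)}=\piref$. Starting from
$\mathcal{D}^{(0)}=\varnothing$, round $t$ runs as follows.
\begin{enumerate}
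\item Draw $a_1^t\sim\pi^{(t-1)}$ and $a_2^t\sim\pi^{(t)}$ independently and have
them compared. Append the outcome $(a^t_{\mathsf{w}},a^t_{\mathsf{l}})$ to
$\mathcal{D}^{(t-1)}$ to form $\mathcal{D}^{(t)}$.
\item Breaking ties by any fixed rule, set
\begin{equation}
r^{(t+1)}\in\mathop{\arg\max}_{r:\mathcal{A}\to[0,r_{\max}]}
\big\{\ell(r,\mathcal{D}^{(t)})+\alpha_tJ^\star(r;\pi^{(t)})\big\},
\qquad\pi^{(t+1)}=\pi_{r^{(t+1)}}.\label{eq:update}
\end{equation}
\end{enumerate}

The original analysis splits the regret into a likelihood ratio, a martingale and a
sum of realized reward errors, and bounds the three separately. The likelihood
ratio is controlled by a variance--KL comparison, a peeled form of Freedman's
inequality and a covering argument (their Lemmas~1, 2, 5 and~6). The reward errors
take most of the work. A further concentration argument bounds how often each pair
is compared (their Lemma~3). Two regimes of this count are then treated separately,
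and each regime yields both branches of the final bound. One regime needs a
self-bounding inequality on dyadic blocks of the random rounds in which the pair
was drawn (their Lemma~4).

\subsection{Our approach: cancelling errors against information}

The log-likelihood ratio contains a negative term, which measures the information
collected about each pair. We keep this term in the regret decomposition and cancel
the reward errors against it directly. This removes the confidence bounds on
$r^{(t)}$, the self-bounding inequality and the dyadic blocks. We also work with
the conditional probabilities of drawing each pair rather than the realized counts,
which removes every use of the Azuma--Hoeffding inequality. Taking the square root
of the likelihood ratio removes Freedman's inequality and the variance computation.
Finally, the policy enters the pairwise analysis only through a linear inequality,
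\eqref{eq:admissible} below, so one calculation covers both regimes.

Several ingredients are borrowed. The inequality in Step~1 is that of
\citet{liyan}, following \citet{cen} and \citet{xpo}. The use of \eqref{eq:ratio}
to show that an apparent loser is rarely played comes from the proof of Lemma~3 of
\citet{liyan}. Offsetting errors by a negative information term is standard for
value-biased methods \citep{zhang22,mex}. Lemma~\ref{lem:likelihood} is the
classical Hellinger argument for likelihood ratios \citep{wongshen,zhang06}, in the
sequential form used by \citet{flambe}. A burn-in period followed by a logarithmic
potential of accumulated sampling probabilities appears in \citet{coverage}. What
we add is condition \eqref{eq:admissible} and Lemma~\ref{lem:pair}, which let these
tools work without losing a factor $\exp(r_{\max})$.

\section{Theoretical results}

The following is Theorem~1 of \citet{liyan}. We prove it in
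Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Run the algorithm of Section~\ref{sec:alg} with $1\le\alpha_1\le\dots\le\alpha_T$.
With probability at least $1-T^{-10}$,
\begin{align}
\mathcal{R}(T)&\lesssim RA^2\sqrt{T\log T}+\sum_{t=1}^T\frac{AR\log T}{\alpha_t}
+A^2\alpha_TR^2\label{eq:main}\\
&\quad+(R+\log T)\sum_{r^\star(a_+)\ge r^\star(a_-)}
\min\bigg\{\frac{\piHF(a_+)}{\piHF(a_-)}\alpha_TR,\;
\Big(T\frac{\piref(a_-)}{\piref(a_+)}\Big)^{\frac{\beta}{\beta+1}}
(\alpha_TR)^{\frac{1}{\beta+1}}\bigg\}.\nonumber
\end{align}
\end{theorem}

The original hypothesis $\alpha_t>A\log T$ implies ours, since $2\log2>1$. The
proof also shows that the first term of \eqref{eq:main} can be deleted, and that
$R\log T$ in the second can be lowered to $\log(RT)$.

\begin{remark}\label{rem:conventions}
We have made explicit two conventions on which the original proof also relies.
First, \citet{liyan} write $r_{\max}$ in place of $R$. The two agree up to a
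constant factor when $r_{\max}\ge1/4$, a condition used in the proof of their
Lemma~1. Second, their Step~1 treats $\pi^{(1)}$ as the Gibbs policy of a reward
function. For an arbitrary $\pi^{(1)}$, our proof gives \eqref{eq:main} for
$\mathcal{R}(T)-\Reg_1$. Appendix~\ref{sec:conventions} shows that the statement is
false if either convention is dropped.
\end{remark}

To turn the general bound into a rate, \citet{liyan} use the following condition.

\begin{assumption}\label{ass:align}
For some $\kappa,\tau\ge1$, every pair of actions with
$\piHF(a_+)\ge\tau\,\piHF(a_-)$ satisfies $\piref(a_-)\le\kappa\,\piref(a_+)$.
\end{assumption}

Under this condition, their Proposition~3 gives the exponent
$(\beta+1)/(\beta+2)$. Our two lemmas give a smaller one, as shown in
Appendix~\ref{sec:rate}.

\begin{prop}\label{prop:rate}
Let $b\coloneqq\max\{\beta,1\}$ and $\alpha_t=t^{1/(b+1)}$. Under
Assumption~\ref{ass:align}, with probability at least $1-T^{-10}$,
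\[
\mathcal{R}(T)\lesssim A^2(R^2+\log T)
\Big(\tau\,T^{\frac{1}{b+1}}+\kappa^\beta\,T^{\frac{b}{b+1}}\Big).
\]
\end{prop}

\begin{remark}
Here $\tau$ multiplies a power of $T$. It appears additively in the statement of
their Proposition~3, but it also multiplies a power of $T$ in the bound derived in
their Appendix~D.
\end{remark}

\citet{liyan} conjectured that avoiding exponential dependence on the model
parameters forces a rate slower than $\sqrt{T}$. In their setting of bandits under
Assumption~\ref{ass:align}, Proposition~\ref{prop:rate} shows that, up to a
logarithmic factor, no slowdown is needed when $\beta\le1$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Step 1: regret decomposition}

Let $\mathcal{P}$ list each unordered pair of distinct actions once, written as
$z=(a_+,a_-)$ with $r^\star(a_+)\ge r^\star(a_-)$. Define the conditional
probability that round $t$ compares this pair, and its running sum:
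\[
w_{t,z}\coloneqq\pi^{(t-1)}(a_+)\pi^{(t)}(a_-)+\pi^{(t-1)}(a_-)\pi^{(t)}(a_+),
\qquad W_{t,z}\coloneqq\sum_{s=1}^tw_{s,z}.
\]
Define also the odds that $a_-$ wins, under $r^\star$ and under a reward function
$r$, and the error in the reward gap:
\[
p_z\coloneqq e^{r^\star(a_-)-r^\star(a_+)}\le1,\qquad
q_z(r)\coloneqq e^{r(a_-)-r(a_+)},\qquad
\delta_z(r)\coloneqq\Big|\log\frac{q_z(r)}{p_z}\Big|\le2R.
\]

Replacing $r^{(1)}$ by $r^\star$ changes $J$ by at most $2R$ at every policy, so
$\Reg_1\le4R$. For $t\ge2$, since $\pi^{(t)}=\pi_{r^{(t)}}$,
\begin{align}
\Reg_t&=\big[J^\star(r^\star;\pi^{(t-1)})-J^\star(r^{(t)};\pi^{(t-1)})\big]
+\big[J(\pi^{(t)},r^{(t)};\pi^{(t-1)})-J(\pi^{(t)},r^\star;\pi^{(t-1)})\big]
\nonumber\\
&\le\frac{\ell(r^{(t)},\mathcal{D}^{(t-1)})-\ell(r^\star,\mathcal{D}^{(t-1)})}
{\alpha_{t-1}}+\sum_{z\in\mathcal{P}}w_{t,z}\,\delta_z(r^{(t)}).
\label{eq:one-round}
\end{align}
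The bound on the first bracket holds because $r^\star$ is feasible in
\eqref{eq:update}. The bound on the second holds because that bracket equals
$\sum_{a,a'}\pi^{(t-1)}(a)\pi^{(t)}(a')
[(r^{(t)}-r^\star)(a')-(r^{(t)}-r^\star)(a)]$.

\subsection{Step 2: bounding likelihood ratios}

We measure how well one comparison of the pair $z$ separates $r$ from $r^\star$ by
\[
d_z(r)\coloneqq\min\{1,m_z(r)\}\cdot\min\{1,\delta_z(r)^2\},
\qquad\text{where}\quad m_z(r)\coloneqq\max\{p_z,q_z(r)\}.
\]
The next lemma, proved in Appendix~\ref{sec:proof-likelihood}, is the only
probabilistic step.

\begin{lemma}\label{lem:likelihood}
Let $L\coloneqq2A\log(1+RT)+22\log T+2$. With probability at least $1-T^{-10}$, for
all $t\le T$ and all reward functions $r$,
\[
\ell(r,\mathcal{D}^{(t)})-\ell(r^\star,\mathcal{D}^{(t)})
\le L-\frac{1}{36}\sum_{z\in\mathcal{P}}W_{t,z}\,d_z(r).
\]
\end{lemma}

On this event, summing \eqref{eq:one-round} and using $\alpha_{t-1}\le\alpha_T$
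gives
\begin{equation}
\mathcal{R}(T)\le4R+\sum_{t=1}^T\frac{L}{\alpha_t}+\sum_{z\in\mathcal{P}}S_z,
\qquad
S_z\coloneqq\sum_{t=2}^T\Big[w_{t,z}\,\delta_z(r^{(t)})
-\frac{W_{t-1,z}\,d_z(r^{(t)})}{36\alpha_T}\Big].\label{eq:decomposition}
\end{equation}

\subsection{Step 3: bounding reward errors}

A comparison carries little information when $m_z(r)$ is small. This does no harm
if the worse action is then rarely played. The following deterministic lemma,
proved in Appendix~\ref{sec:proof-pair}, makes this precise.

\begin{lemma}\label{lem:pair}
Fix $z=(a_+,a_-)\in\mathcal{P}$. Suppose that $u>0$ and $\varepsilon\ge0$ satisfy
\begin{equation}
\pi_r(a_-)\le\varepsilon+u\,m_z(r)\qquad\text{for every reward function }r.
\label{eq:admissible}
\end{equation}
Then $S_z\lesssim\alpha_TR^2+u\alpha_T(R^2+\log T)+RT\varepsilon$.
\end{lemma}

As $R\ge1$, the conclusion implies
\begin{equation}
S_z\lesssim\alpha_TR^2+(R+\log T)(u\alpha_TR+T\varepsilon).\label{eq:pair}
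\end{equation}
We apply this with two choices of $(u,\varepsilon)$.
\begin{itemize}
\item Take $u=1/p_z=\piHF(a_+)/\piHF(a_-)$ and $\varepsilon=0$. Then
$u\,m_z(r)\ge1$, so \eqref{eq:admissible} holds, and $u\alpha_TR$ is the first
entry of the minimum in \eqref{eq:main}.
\item Let $\rho_z\coloneqq\piref(a_-)/\piref(a_+)$. By \eqref{eq:gibbs},
\begin{equation}
\pi_r(a_-)\le\frac{\pi_r(a_-)}{\pi_r(a_+)}=\rho_z\,q_z(r)^{1/\beta}.
\label{eq:ratio}
\end{equation}
Hence \eqref{eq:admissible} holds for any $u>0$ with
$\varepsilon=\rho_zu^{-1/\beta}$: either $u\,q_z(r)\ge1$, or \eqref{eq:ratio} gives
$\pi_r(a_-)\le\varepsilon$. For $u=(T\rho_z/(\alpha_TR))^{\beta/(\beta+1)}$ we get
\[
u\alpha_TR=T\varepsilon
=(T\rho_z)^{\frac{\beta}{\beta+1}}(\alpha_TR)^{\frac{1}{\beta+1}},
\]
which is the second entry of the minimum.
\end{itemize}
Insert \eqref{eq:pair} into \eqref{eq:decomposition}, with the better choice for
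each pair. Since $|\mathcal{P}|\le A^2$, $R\le\alpha_TR^2$ and
$L\lesssim A\log(RT)\lesssim AR\log T$, this proves \eqref{eq:main}. \qed

\section{Discussion}

We have derived the regret bound of \citet{liyan} from one likelihood inequality
and one deterministic estimate for a pair of actions. The parameter $\beta$ and the
reference policy enter the bound only through \eqref{eq:admissible}. Any other
valid choice of $(u,\varepsilon)$ therefore gives a regret bound with no further
probabilistic work, and Proposition~\ref{prop:rate} is one example.

We have not addressed the optimality of these rates, or of the factor $A^2$ that
comes from summing over pairs. Like the original theorem, our results are limited
to bandits. An extension to prompts with function approximation would need a
substitute for the pairwise sums $W_{t,z}$.

\appendix

\section{Proof of auxiliary lemmas}\label{sec:lemmas}

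\subsection{Proof of Lemma~\ref{lem:likelihood}}\label{sec:proof-likelihood}

Let $\mathbb{E}_{s-1}$ denote expectation given the first $s-1$ rounds, and set
\[
Y_s(r)\coloneqq\sqrt{\frac{\sigma(r(a^s_{\mathsf{w}})-r(a^s_{\mathsf{l}}))}
{\sigma(r^\star(a^s_{\mathsf{w}})-r^\star(a^s_{\mathsf{l}}))}},\qquad
M_t(r)\coloneqq\prod_{s=1}^t\frac{Y_s(r)}{\mathbb{E}_{s-1}[Y_s(r)]}.
\]
For fixed $r$ we have $\mathbb{E}[M_t(r)]=1$. At most $(1+RT)^A$ reward functions
take all their values in $T^{-1}\mathbb{Z}$. By Markov's inequality and a union
bound, with probability at least $1-T^{-10}$ all of them satisfy
$M_t(r)\le(1+RT)^AT^{11}$ for all $t\le T$.

Rounding an arbitrary $r$ down to this grid changes each reward gap by at most
$1/T$. Since $\log\sigma$ is $1$-Lipschitz, $\log Y_s$ changes by at most $1/(2T)$
for every outcome, and hence so does $\log\mathbb{E}_{s-1}[Y_s]$. Thus $\log M_t$
changes by at most $1$. On the same event, for all $r$ and all $t\le T$,
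\begin{equation}
\ell(r,\mathcal{D}^{(t)})-\ell(r^\star,\mathcal{D}^{(t)})
-2\sum_{s=1}^t\log\mathbb{E}_{s-1}[Y_s(r)]=2\log M_t(r)\le L.\label{eq:markov}
\end{equation}

It remains to bound $\mathbb{E}_{s-1}[Y_s(r)]$. If $a_1^s=a_2^s$, then $Y_s(r)=1$.
Otherwise round $s$ compares some $z\in\mathcal{P}$. Dropping $z$ and $r$ from the
notation, the mean of $Y_s$ given this pair is
\[
\frac{1+\sqrt{pq}}{\sqrt{(1+p)(1+q)}}=\sqrt{1-h},\qquad\text{where}\quad
h\coloneqq\frac{(\sqrt{p}-\sqrt{q})^2}{(1+p)(1+q)}
=\frac{m}{1+m}\cdot\frac{(1-e^{-\delta/2})^2}{1+\min\{p,q\}}.
\]
We have $m/(1+m)\ge\min\{1,m\}/2$, $1-e^{-\delta/2}\ge\min\{1,\delta\}/3$ and
$\min\{p,q\}\le1$. Hence $h\ge d/36$ and $\sqrt{1-h}\le1-d/72$. Averaging over the
pair gives
\[
\log\mathbb{E}_{s-1}[Y_s(r)]\le\mathbb{E}_{s-1}[Y_s(r)]-1
\le-\frac{1}{72}\sum_{z\in\mathcal{P}}w_{s,z}\,d_z(r).
\]
Substituting this into \eqref{eq:markov} proves the lemma. \qed

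\subsection{Proof of Lemma~\ref{lem:pair}}\label{sec:proof-pair}

Drop the index $z$, write $\delta_t,m_t,d_t$ for the values at $r^{(t)}$, and put
$\alpha\coloneqq36\alpha_T$. Then
$S=\sum_{t=2}^T(w_t\delta_t-W_{t-1}d_t/\alpha)$.

For $t\ge2$, condition \eqref{eq:admissible} gives
$\pi^{(t)}(a_-)\le\varepsilon+\min\{1,um_t\}$. If $\delta_t\le1$, then $m_t\le3p$.
If $\delta_t>1$, then $\min\{1,um_t\}\le(1+u)\min\{1,m_t\}=(1+u)d_t$. In both cases
$\pi^{(t)}(a_-)\le3up+\varepsilon+(1+u)d_t$. So for $t\ge3$,
\begin{equation}
w_t\le\pi^{(t-1)}(a_-)+\pi^{(t)}(a_-)
\le6up+2\varepsilon+(1+u)(d_{t-1}+d_t).\label{eq:weight}
\end{equation}

Let $B\coloneqq24\alpha R(1+u)$, and let $t_0$ be the last $t\le T$ with
$W_{t-1}<B$. Since $W_1\le1<B$, we have $t_0\ge2$. The rounds $t\le t_0$ contribute
at most $2RW_{t_0}\le2R(B+1)$ to $S$.

For $t_0<t\le T$, set $\eta_t\coloneqq12\alpha u/W_{t-1}\le1/(2R)$. Then
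$\eta_t\delta_t\le1$, so $\eta_t[\delta_t-\eta_t]_+\le\min\{1,\delta_t^2\}$. As
$p\le\min\{1,m_t\}$, it follows that
\begin{equation}
6up\,[\delta_t-\eta_t]_+\le\frac{6u\,d_t}{\eta_t}=\frac{W_{t-1}d_t}{2\alpha}.
\label{eq:excess}
\end{equation}
Now multiply \eqref{eq:weight} by $[\delta_t-\eta_t]_+$. Using \eqref{eq:excess}
for the first term and $[\delta_t-\eta_t]_+\le2R$ for the others, we obtain
\begin{equation}
w_t\delta_t\le\eta_tw_t+w_t[\delta_t-\eta_t]_+
\le\eta_tw_t+\frac{W_{t-1}d_t}{2\alpha}+4R\varepsilon+2R(1+u)(d_{t-1}+d_t).
\label{eq:late}
\end{equation}
Because $d_{t_0}\le1$ and $4R(1+u)\le B/(2\alpha)$, the last terms satisfy
\[
\sum_{t>t_0}2R(1+u)(d_{t-1}+d_t)
\le2R(1+u)+\sum_{t>t_0}\frac{W_{t-1}d_t}{2\alpha}.
\]
When we sum \eqref{eq:late}, the terms in $W_{t-1}d_t$ therefore cancel against the
negative terms of $S$. This leaves
\[
S\le2R(B+1)+2R(1+u)+4RT\varepsilon+12\alpha u\sum_{t>t_0}\frac{w_t}{W_{t-1}}.
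\]
For $t>t_0$ we have $w_t\le1\le W_{t-1}$, so $w_t/W_{t-1}\le2\log(W_t/W_{t-1})$.
These logarithms telescope and $W_T\le T$, so the last sum is at most $2\log T$.
Since $\alpha,R\ge1$, we conclude that
\[
S\le52\alpha R^2(1+u)+24\alpha u\log T+4RT\varepsilon,
\]
which is the claimed bound. \qed

\section{Proof of Proposition~\ref{prop:rate}}\label{sec:rate}

Fix $z=(a_+,a_-)\in\mathcal{P}$. If $1/p_z<\tau$, then \eqref{eq:admissible} holds
with $u=\tau$ and $\varepsilon=0$, and $u\alpha_T=\tau T^{1/(b+1)}$.

Otherwise $\rho_z\le\kappa$ by Assumption~\ref{ass:align}. For
$x=\pi_r(a_-)\in[0,1]$, inequality \eqref{eq:ratio} gives
$x^b\le x^\beta\le\kappa^\beta m_z(r)$. For any $\varepsilon>0$ we also have
$x\le\varepsilon+\varepsilon^{1-b}x^b$, because $(x/\varepsilon)^{b-1}\ge1$ when
$x>\varepsilon$. So \eqref{eq:admissible} holds with
$u=\kappa^\beta\varepsilon^{1-b}$. The choice $\varepsilon=T^{-1/(b+1)}$ gives
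\[
u\alpha_T=\kappa^\beta\,T^{\frac{b}{b+1}},\qquad T\varepsilon=T^{\frac{b}{b+1}}.
\]
In both cases, Lemma~\ref{lem:pair} yields
\[
S_z\lesssim(R^2+\log T)
\Big(\tau\,T^{\frac{1}{b+1}}+\kappa^\beta\,T^{\frac{b}{b+1}}\Big).
\]
The proposition follows from \eqref{eq:decomposition}, since
$\sum_{t\le T}1/\alpha_t\le2T^{b/(b+1)}$ and $L\lesssim A(R^2+\log T)$. \qed

\section{Necessity of the conventions in Remark~\ref{rem:conventions}}
\label{sec:conventions}

The two examples below are not used in any of the proofs above.

\paragraph{The reward range.}
Take $\mathcal{A}=\{1,2\}$, let $\piref=\pi^{(0)}=\pi^{(1)}$ be uniform, and set
$r_{\max}=\beta=1/T$ and $\alpha_t=\sqrt{T}$. For large $T$ we have
$\alpha_t>A\log T$. Consider the two instances $r^\star=(1/T,0)$ and
$r^\star=(0,1/T)$. If $R$ were replaced by $r_{\max}$, the right-hand side of
\eqref{eq:main} would be $O(\log T/\sqrt{T})$ in both.

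The two optimal policies give action $1$ the probabilities $\sigma(1)$ and
$\sigma(-1)$. By \eqref{eq:gibbs} and Pinsker's inequality,
\[
\Reg_t=\beta\,\KL(\pi^{(t)}\,\|\,\pi^\star)
\ge2\beta\big(\pi^{(t)}(1)-\pi^\star(1)\big)^2.
\]
Along any fixed history the algorithm uses the same policies in both instances, so
the two regrets add up to at least $T\beta(\sigma(1)-\sigma(-1))^2>1/5$. Let $E_i$
be the set of histories on which the regret in instance $i$ is at least $1/10$.
Every history lies in $E_1\cup E_2$. The probabilities of a history under the two
instances differ by a factor of at most $(\sigma(1/T)/\sigma(-1/T))^T=e$. Hence
$1\le\mathbb{P}_1(E_1)+e\,\mathbb{P}_2(E_2)$. In one of the instances the regret is
thus at least $1/10$ with probability at least $1/(1+e)$, which contradicts the
modified bound for large $T$.

\paragraph{The initial policy.}
Fix any $\pi^{(1)}\ne\piref$ and let $\beta\to\infty$ with all other parameters
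fixed. Comparing $\pi^{(1)}$ with $\piref$ gives
\[
\mathcal{R}(T)\ge\Reg_1\ge\beta\,\KL(\pi^{(1)}\,\|\,\piref)-r_{\max}\to\infty.
\]
The right-hand side of \eqref{eq:main} stays bounded, because the first entry of
each minimum does not depend on $\beta$.

\end{document}
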